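\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}

\title{An exact localization length for Poisson point scatterers at the bottom of the lowest Landau band}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repulsive point scatterers are placed at the points of a planar Poisson process, $f$ per flux quantum, and their potential is projected to the lowest Landau level. Their strengths are independent, identically distributed, and bounded away from zero and infinity. A localization length $\xi$ is defined through the second and fourth spatial moments of the averaged squared Green function, weighted with the potential. We calculate $\xi$ exactly, for all $f$ below the Landau energy and for all $f\ne1$ at that energy. At the Landau energy the correlations decay exponentially for every $f\neq1$, the Hall conductance drops from 1 to 0 at $f=1$, and $\xi=\sqrt2/|f-1|+O(1)$ on both sides. At $f=1$ and at distance $\eps$ below the Landau energy, $\xi=\ln(1/\eps)/\sqrt6+O(1)$. The crossover between the two laws is explicit and does not depend on the distribution of the strengths. Localization at energies inside the band is not treated.
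\end{abstract}

\section{Motivation}

A billiard with $L$ randomly placed point scatterers is one of the simplest disordered systems that can be built in a laboratory. St\"ockmann (2002) truncated its Hamiltonian to $N$ levels, broke time-reversal symmetry, and found that at strong coupling the density of states changes abruptly at $L=N$. He suggested that this is a localization-delocalization transition, and stressed that the density of states alone cannot decide the question. His final model cannot decide it either, since it is unitarily invariant and contains no length. There is, however, a system in which the truncation is physical and space survives it. In a strong magnetic field the lowest Landau level holds $N$ states, one for each flux quantum. The control parameter is then $f=L/N$.

For this system the one-particle theory is classical. Wegner (1983) found the exact density of states for white noise. Br\'ezin, Gross and Itzykson (1984) extended it by supersymmetry to Poisson point scatterers, for which a fraction $1-f$ of the states stays at the Landau energy if $f<1$ (see also Klein and Perez 1985, Erd\H{o}s 1998). Pul\'e and Scrowston (1997) proved infinite degeneracy in strong fields. Chistyakov, Lyubarskii and Pastur (2001) proved that such zero modes exist for $f<1$ and do not exist for $f>1$.

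Much less is known about two-particle quantities, which are the ones that describe localization. Dorlas, Macris and Pul\'e (1999) proved localization in strong fields for scatterers on a lattice with random strengths. For other random Landau Hamiltonians it is known that a jump of the Hall conductance forces delocalization somewhere (Bellissard \emph{et al} 1994, Germinet \emph{et al} 2007), but these arguments do not give a critical exponent. Exact exponents for the spin quantum Hall network come from a mapping to percolation (Gruzberg \emph{et al} 1999). For a Landau level with short-range disorder one relies on numerics (Huckestein 1995), and we know of no rigorous determination of a localization exponent.

In this paper we show that one two-particle quantity can be calculated exactly. It is a localization length, defined by spatial moments, for repulsive scatterers at and below the Landau energy. At the Landau energy it diverges at $L=N$ and nowhere else, with exponent $\nu=1$. The central step is an identity, valid for every finite configuration, between the fourth moment of the squared Green function and the second derivative of a determinant with respect to the magnetic field. It is a relative of the compressibility sum rule for the one-component plasma (see Martin 1988). The averaged logarithm of the determinant is in turn fixed by the density of states.

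\section{The model}

We identify the plane with $\mathbb C$ and measure distances in units of $\sqrt2$ magnetic lengths, so that $dA=d^2z/\pi$ counts flux quanta. The lowest Landau level $\F\subset L^2(dA)$ consists of the functions $u(z)=F(z)e^{-|z|^2/2}$ with $F$ entire. The projection onto $\F$ has the kernel
\begin{equation}
P(z,w)=e^{z\bar w-|z|^2/2-|w|^2/2},\qquad |P(z,w)|=e^{-|z-w|^2/2}.
\end{equation}
The unit vectors $k_w=P(\cdot,w)$ satisfy $(k_w,u)=u(w)$. Scalar products are antilinear in the first entry.

Let $\Lambda=\{z_l\}$ be a Poisson process of intensity $f\,dA$. The strengths $\lambda_l$ are independent copies of a random variable $\lambda$ with values in $[\lambda_0,1]$, where $\lambda_0>0$. Equal strengths are included. With the Landau energy taken as zero, the Hamiltonian on $\F$ is
\begin{equation}
H=\sum_l\lambda_l\,k_{z_l}(k_{z_l},\cdot)=VV^*,\qquad Vc=\sum_l\sqrt{\lambda_l}\,c_l\,k_{z_l}.
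\end{equation}
Here $V$ is the closure of the operator defined on finitely supported sequences, and $(V^*u)_l=\sqrt{\lambda_l}\,u(z_l)$ on its maximal domain. We write $G_\eps=(H+\eps)^{-1}$ and $G_\eps(z,w)=(k_z,G_\eps k_w)$. The projection onto the zero modes, the functions in $\F$ that vanish on $\Lambda$, is denoted by $K$. We use without comment covariance under magnetic translations, and the Mecke formula for averages of sums over $\Lambda$ (Last and Penrose 2017).

The potential measured from the energy $-\eps$ is the positive measure $\mu=\eps\,dA+\sum_l\lambda_l\delta_{z_l}$. The identity $G_\eps\mu G_\eps=G_\eps$ says that the Green function, weighted with $\mu$, is a projection. To make this precise let $\X=L^2(dA)\oplus\ell^2(\Lambda)$. We regard $\X$ as $L^2(dm)$ on the disjoint union of $\mathbb C$ and $\Lambda$, so that functions of position act on both summands. The orthogonal projection onto the vectors $(\sqrt\eps\,u,V^*u)$ is
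\begin{equation}\label{Pi}
\Pi_\eps=\begin{pmatrix}\eps G_\eps&\sqrt\eps\,G_\eps V\\ \sqrt\eps\,V^*G_\eps&V^*G_\eps V\end{pmatrix},
\qquad |\Pi_\eps|^2\,dm\,dm=|G_\eps|^2\,d\mu\,d\mu .
\end{equation}
If $V^*=UH^{1/2}$ is the polar decomposition, the spectral theorem shows that $\Pi_\eps$ converges strongly to $\Pi_0=K\oplus UU^*$ as $\eps\to0$. For $\eps\ge0$ and any square $B$ we define
\begin{equation}\label{def}
M_p(f,\eps)=\frac1{A(B)}\,\E\int_Bdm(z)\int dm(w)\,|z-w|^p\,|\Pi_\eps(z,w)|^2,
\qquad \xi^2=\frac{M_4}{2M_2}.
\end{equation}
Without scatterers $\xi=1$. The $M_p$ are the usual transport moments at the band centre of the chiral Hamiltonian $\mathcal D=\left(\begin{smallmatrix}0&V\\V^*&0\end{smallmatrix}\right)$ on $\F\oplus\ell^2(\Lambda)$, because $|\Pi_\eps(z,w)|^2=\eps|(\mathcal D-i\sqrt\eps)^{-1}(z,w)|^2$ for $z\neq w$.

The results are expressed through a zero-dimensional model. Put
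\begin{equation}
g(t)=\E\int_0^{\lambda t}\frac{1-e^{-s}}s\,ds,\qquad S(t)=\eps t+fg(t),\qquad Z(\eps)=\int_0^\infty e^{-S(t)}\,dt,
\end{equation}
and let $\langle\cdot\rangle$ and $\Var$ refer to the probability measure $Z^{-1}e^{-S}dt$. There is a constant $c_0$ with
\begin{equation}\label{gas}
g(t)=\ln t+c_0+O(1/t),\qquad t\to\infty.
\end{equation}

\begin{theorem}\label{T1}
For all $f>0$ and $\eps>0$ we have $M_0=M_2=1$ and
\begin{equation}\label{main}
\xi(f,\eps)^2=2\Var S-1 .
\end{equation}
\end{theorem}

In the next statement $1_x$ is the indicator of the unit square centred at $x\in\mathbb Z^2$, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The Hall conductance of the zero modes is given by the Kubo--Chern formula (Bellissard \emph{et al} 1994). Normalized to 1 for the clean level, it reads
\begin{equation}\label{hall}
\sigma_H=\E\left(\|Kzu_0\|^2-\|K\bar zu_0\|^2\right),\qquad u_0=K(\cdot,0).
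\end{equation}

\begin{theorem}\label{T2}
For every $f\ne1$ there are $C,c>0$ such that
\begin{equation}\label{decay}
\E\|1_x\Pi_\eps1_y\|_2^2\le Ce^{-c|x-y|},\qquad 0\le\eps\le1 .
\end{equation}
Moreover $M_2(f,0)=1$, and $\xi(f,\eps)\to\xi(f,0)$ as $\eps\to0$. The three regimes are as follows.

(i) For $f<1$ we have $\Pi_0=K\oplus1$, so that $M_p(f,0)=\int|z|^p\,\E|K(0,z)|^2\,dA$ for $p>0$. The local density $K(0,0)$ has the distribution $\mathrm{Beta}(1-f,f)$, the Hall conductance is $\sigma_H=1$, and
\begin{equation}\label{below}
\xi(f,0)^2=1+2f+2f^2\sum_{n=1}^\infty\frac1{(n-f)^2}.
\end{equation}

(ii) For $f>1$ we have $K=0$, hence $\sigma_H=0$. The entries of $\Pi_0$ are $\sqrt{\lambda_j\lambda_l}\,G_0(z_j,z_l)$, where $G_0=\lim_{\eps\to0}G_\eps$, and
\begin{equation}\label{above}
\xi(f,0)^2=2f^2\frac{\partial^2}{\partial f^2}\ln\int_0^\infty e^{-fg(t)}\,dt\;-\;1.
\end{equation}

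(iii) For $f=1$ we have $K=0$. For every fixed $d$, the contribution of distances $|z-w|\le d$ to $M_2(1,\eps)=1$ tends to zero as $\eps\to0$.
\end{theorem}

\begin{theorem}\label{T3}
Put $\delta=f-1$ and $\ell=\ln(1/\eps)$. For $|\delta|\le1/8$, $0\le\eps\le1/4$ and $(\delta,\eps)\ne(0,0)$,
\begin{equation}\label{scaling}
\xi(f,\eps)=\left(\frac2{\delta^2}-\frac{\ell^2}{2\sinh^2(\delta\ell/2)}\right)^{1/2}+O(1).
\end{equation}
The main term is read as $\sqrt2/|\delta|$ for $\eps=0$, and as $\ell/\sqrt6$ for $\delta=0$. If in addition $\delta\ne0$, then for all $d>0$ and integers $k\ge1$,
\begin{equation}\label{typical}
\Prob\left(\|1_{|z|\le d}\,\Pi_\eps\,1_{|z|\ge2d}\|>11e^{-k}\right)\le\frac{Ck^6}{(\delta d)^2}.
\end{equation}
The constants in both formulas depend only on the distribution of $\lambda$.
\end{theorem}

By (\ref{typical}), rapid decay sets in for a typical configuration on the same scale $1/|f-1|$ that appears in the moments.

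\section{The density of states}

Let $\rho$ be the averaged spectral measure of $H$ in the state $k_0$, which is the density of states per flux quantum. The first lemma is the formula of Br\'ezin \emph{et al} (1984). We include a proof, based on Wegner's (1983) idea of counting Euler circuits. Its last step is the Markov--Krein correspondence (Kerov 1998). The lemma and equation (\ref{free}) hold for any bounded positive strengths, without the normalization $\lambda\le1$.

\begin{lemma}\label{L1}
For $\eps>0$ we have $\int\ln(E+\eps)\,d\rho(E)=-\ln Z(\eps)$.
\end{lemma}

\begin{proof}
The moments of $\rho$ are the absolutely convergent averages
\[
m_n=\E\sum_{l_1,\dots,l_n}\lambda_{l_1}\cdots\lambda_{l_n}\,P(0,z_{l_1})P(z_{l_1},z_{l_2})\cdots P(z_{l_n},0).
\]
Sort the terms by the partition $\mathcal P$ of $\{1,\dots,n\}$ that records which indices coincide. For a permutation $\sigma$, let $D(\mathcal P,\sigma)$ be the directed graph whose vertices are the blocks $I$ of $\mathcal P$, and whose edge $i$ runs from the block of $i$ to the block of $\sigma(i)$. Each vertex $I$ has $|I|$ incoming and $|I|$ outgoing edges. Let $\tau(\mathcal P,\sigma)$ be the number of spanning trees oriented towards a given root. It does not depend on the root.

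The integrand belonging to $\mathcal P$ is $\exp(-\sum z_I\Delta_{II'}\bar z_{I'})$. Here $\Delta$ is the Laplacian of the closed walk $0,z_{l_1},\dots,z_{l_n},0$, with the row and column of the origin deleted. Its Hermitian part is positive definite, so the integral equals $1/\det\Delta$. The origin merely subdivides one edge of $D(\mathcal P,\sigma_0)$, where $\sigma_0=(1\,2\cdots n)$. The matrix-tree theorem therefore gives $\det\Delta=\tau(\mathcal P,\sigma_0)$. With $s_k=f\,\E\lambda^k$, relabelling yields
\[
(n-1)!\,m_n=\sum_{\mathcal P}\ \sum_{\sigma\ n\text{-cycle}}\frac1{\tau(\mathcal P,\sigma)}\prod_{I\in\mathcal P}s_{|I|}.
\]
For fixed $\mathcal P$, each graph with labelled edges arises from $\prod|I|!$ permutations. The $n$-cycles among them are its Euler circuits. By the BEST theorem there are $\tau\prod(|I|-1)!$ of these if the graph is connected, and otherwise there are none (for both theorems see Stanley 1999, section 5.6). Hence
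\[
(n-1)!\,m_n=\sum_{(\mathcal P,\sigma)\text{ connected}}\ \prod_{I\in\mathcal P}\frac{s_{|I|}}{|I|}.
\]
The numbers $s_k/k$ are the cumulants of $Y=\sum_l\lambda_le^{-|z_l|^2}$. The same sum over all pairs $(\mathcal P,\sigma)$ is thus $n!\,\E Y^n$. The exponential formula gives the identity of formal power series
\begin{equation}\label{formal}
\exp\sum_{n\ge1}\frac{m_n}nx^n=\sum_{n\ge0}x^n\,\E Y^n .
\end{equation}

Now consider $\zeta(\eps)=\exp(-\int\ln(E+\eps)\,d\rho)$. It is analytic off $(-\infty,0]$, positive for $\eps>0$, and maps the upper half-plane into the lower one. Also $\eps\zeta(\eps)\to1$ as $\eps\to\infty$. So $\zeta(\eps)=\E(\eps+Y')^{-1}$ for some random variable $Y'\ge0$. The asymptotic expansion at $\eps=+\infty$ and (\ref{formal}) show that $Y'$ has the moments of $Y$. Since $Y$ has exponential moments, the two laws agree. Finally, $\E e^{-tY}=e^{-fg(t)}$, so that $\zeta=Z$.
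\end{proof}

Let $H_B$ contain only the scatterers in a square $B$ of side $R$. Then
\begin{equation}\label{outside}
\E(k_z,H_Bk_z)=s_1\int_Be^{-|z-w|^2}dA(w),
\end{equation}
and the integral of this over $z\notin B$ is $O(R)$. We claim that
\begin{equation}\label{free}
\lim_{R\to\infty}\frac1{A(B)}\,\E\ln\det(1+H_B/\eps)=-\ln\big(\eps Z(\eps)\big).
\end{equation}
Indeed, the logarithm of the determinant is $\int(k_z,\ln(1+H_B/\eps)k_z)\,dA(z)$. The points $z\notin B$ contribute $O(R)$ on average, by (\ref{outside}). As $B$ grows, the resolvents of $H_B$ decrease strongly to that of $H$, by monotone convergence of forms (Simon 1978). Moreover $\ln(1+E/\eps)=\int_\eps^\infty(s^{-1}-(s+E)^{-1})\,ds$. So the averaged integrand is at most $\int\ln(1+E/\eps)\,d\rho$, and tends to this value as $\dist(z,B^c)\to\infty$. Lemma \ref{L1} now gives (\ref{free}).

The same formula determines the whole distribution of the diagonal Green function.

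\begin{lemma}\label{L2}
For $a,\eps>0$,
\begin{equation}\label{law}
\E\frac1{1+aG_\eps(0,0)}=\langle e^{-at}\rangle=\frac{Z(\eps+a)}{Z(\eps)} .
\end{equation}
\end{lemma}

\begin{proof}
Add independent scatterers of strength $a$ and density $\theta$, and mark the new quantities by $\theta$. One such scatterer at $z$ multiplies the determinant by $1+aG(z,z)$. In the square $B$ the $\theta$-derivative of $\E\ln\det$ is therefore $\int_B\E\ln(1+aG^\theta_{B}(z,z))\,dA$. We integrate over $\theta$ and apply (\ref{free}) to obtain
\[
\ln Z^0-\ln Z^{\theta_1}=\int_0^{\theta_1}\E\ln\big(1+aG^\theta_\eps(0,0)\big)\,d\theta .
\]
The integrand is continuous at $\theta=0$. Indeed, if $H'$ is the added term, then $0\le G^0_\eps-G^\theta_\eps\le G^0_\eps H'G^0_\eps$ as forms, and $H'$ has mean $\theta a$ times the identity. Differentiation at $\theta_1=0$ gives
\[
\E\ln\big(1+aG_\eps(0,0)\big)=\Big\langle\int_0^{at}\frac{1-e^{-s}}s\,ds\Big\rangle .
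\]
Applying $a\,\partial/\partial a$ proves the lemma.
\end{proof}

We note three consequences. First, $M_0$ is the mean trace of $\Pi_\eps$ per flux quantum. The rank-one resolvent formula and Lemma \ref{L2} give, with $\lambda$ independent of $G_\eps$,
\begin{equation}\label{M0}
M_0=\eps\,\E G_\eps(0,0)+f\,\E\frac{\lambda G_\eps(0,0)}{1+\lambda G_\eps(0,0)}=\langle tS'(t)\rangle=1 .
\end{equation}
The last step is a partial integration.

Second, put $a=s\eps$ in (\ref{law}) and let $\eps\to0$. By (\ref{gas}), $Z(\eps)$ is asymptotic to a multiple of $\eps^{f-1}$, of $\ln(1/\eps)$ or of 1, for $f<1$, $f=1$ and $f>1$ respectively. Hence $K=0$ for $f\ge1$, while
\begin{equation}\label{beta}
\E\frac1{1+sK(0,0)}=(1+s)^{f-1},\qquad f<1 .
\end{equation}
Expansion in $s$ gives the moments of $\mathrm{Beta}(1-f,f)$.

Third, for $f>1$ we may let $\eps\to0$ at fixed $a$. Since $1-Z(a)/Z(0)\le Ca^s$ for $0<s<\min(1,f-1)$, we get
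\begin{equation}\label{tail}
\Prob\big(G_0(0,0)>t\big)\le Ct^{-s},\qquad f>1 .
\end{equation}

\section{A finite number of scatterers}

Let $\hat P=P\oplus1$ and $Q=\hat P-\Pi_\eps$. Then $Q$ projects onto the closed span of the vectors
\[
q_l=\big(k_{z_l},\,-\sqrt{\eps/\lambda_l}\;e_l\big),
\]
where $e_l$ is the standard basis of $\ell^2(\Lambda)$. Let $J$ be the projection onto the first summand of $\X$. In this section the configuration is finite and fixed, and $\eps>0$. If the magnetic field is multiplied by $b$ at fixed potential, the logarithm of $\det(1+H/\eps)$ becomes
\begin{equation}\label{Phi}
\Phi(b)=\ln\det\Big(\delta_{jl}+\frac b\eps\sqrt{\lambda_j\lambda_l}\,P(\sqrt b\,z_j,\sqrt b\,z_l)\Big).
\end{equation}

\begin{lemma}\label{L3}
The moments $I_p=\iint|z-w|^p|Q(z,w)|^2\,dm\,dm$ satisfy
\begin{equation}\label{sumrule}
I_2=2\Tr JQ,\qquad I_4=4\Tr JQ-4\Phi''(1).
\end{equation}
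\end{lemma}

\begin{proof}
All vectors in this proof have Gaussian decay, so there are no questions of domain. Multiplication by $z$ preserves $\ran\hat P$. Its adjoint there is $\mathsf a=\hat P\bar z\hat P$, which acts on the first summand by $F\mapsto F'$. Thus $[\mathsf a,z]=J$ and $\mathsf aq_l=\bar z_lq_l$. In particular $\mathsf a$ preserves $\ran Q$. Put $\alpha=\mathsf aQ$ and $\gamma=QJQ$. Normal ordering gives $Q\bar z^nQ=\alpha^n$ and
\begin{align*}
Q\bar zzQ&=\alpha^*\alpha+\gamma,\\
Q\bar z^2zQ&=\alpha^*\alpha^2+2\gamma\alpha,\\
Q\bar z^2z^2Q&=\alpha^{*2}\alpha^2+4\alpha^*\gamma\alpha+2\gamma .
\end{align*}
We expand $|z-w|^p$ and use $\iint h_1(z)h_2(w)|Q(z,w)|^2\,dm\,dm=\Tr(h_1Qh_2Q)$. This yields
\[
I_2=2\Tr(\alpha^*\alpha+\gamma)-2\Tr\alpha\alpha^*=2\Tr\gamma
\]
and
\begin{align}
I_4&=2\Tr(\alpha^{*2}\alpha^2+4\alpha^*\gamma\alpha+2\gamma)+4\Tr(\alpha^*\alpha+\gamma)^2\nonumber\\
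&\qquad+2\Tr\alpha^2\alpha^{*2}-8\Tr\big[(\alpha^*\alpha^2+2\gamma\alpha)\alpha^*\big]\nonumber\\
&=4\Tr\gamma-4\Big[\Tr(\alpha^{*2}\alpha^2+2\alpha^*\gamma\alpha)-\Tr(\alpha^*\alpha+\gamma)^2\Big].\label{I4}
\end{align}

Next we rescale the rows and columns in (\ref{Phi}). Up to an affine function of $b$, $\Phi(b)$ equals $\ln\det\Gamma(b)$, where
\[
\Gamma_{jl}(b)=e^{(b-1)z_j\bar z_l}\big(bP(z_j,z_l)+\eps\delta_{jl}/\lambda_l\big).
\]
At $b=1$ we have $\Gamma_{jl}=(q_j,q_l)$ and $P(z_j,z_l)=(q_j,\gamma q_l)$. Consequently
\[
\Gamma'_{jl}=\big(q_j,(\alpha^*\alpha+\gamma)q_l\big),\qquad
\Gamma''_{jl}=\big(q_j,(\alpha^{*2}\alpha^2+2\alpha^*\gamma\alpha)q_l\big).
\]
So $\Gamma^{-1}\Gamma'$ and $\Gamma^{-1}\Gamma''$ are the matrices of these two operators in the basis $q_l$. The bracket in (\ref{I4}) is therefore $\Tr\Gamma^{-1}\Gamma''-\Tr(\Gamma^{-1}\Gamma')^2=\Phi''(1)$.
\end{proof}

\section{The average over the positions}

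We return to the Poisson process. Let $Q_B\le Q$ be the projection onto the span of the $q_l$ with $z_l\in B$. The following estimate is proved in the appendix, using only section 3.

\begin{lemma}\label{L4}
For each $f\ne1$ the bound (\ref{decay}) holds uniformly in $0<\eps\le1$. If $(f,\eps)$ ranges over a compact subset of $(0,\infty)^2$, the same bound holds for $Q$ and $Q_B$, uniformly in $f$, $\eps$ and $B$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\bar I_p$ be defined as $M_p$, with $Q$ in place of $\Pi_\eps$. Let $\bar\gamma$ be the mean trace of $JQ$ per flux quantum. By the mean value property of entire functions,
\[
\int|z-w|^{2n}P(z,w)u(w)\,dA(w)=n!\,u(z),\qquad u\in\F .
\]
Expanding $|\hat P-Q|^2$ therefore gives
\begin{equation}\label{cross}
M_{2n}=n!\,(1-2\bar\gamma)+\bar I_{2n},\qquad n\ge1 .
\end{equation}

We now show that these quantities are limits of their finite-volume versions. By (\ref{M0}), $\E\Tr1_BQ=fA(B)=\E\Tr Q_B$. Outside $B$ the diagonal of $Q_B$ vanishes on $\Lambda$, and is at most $(k_z,H_Bk_z)/\eps$ on $\mathbb C$. So (\ref{outside}) gives
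\[
\E\Tr1_B(Q-Q_B)=\E\Tr1_{B^c}Q_B=O(R).
\]
Since $Q-Q_B$ and $Q_B$ are projections, the operator $T=1_BQ-Q_B$ satisfies $\E\|T\|_2^2=O(R)$. Lemma \ref{L4}, combined with (\ref{outside}) outside $B$, gives $\E\iint|z-w|^8|T|^2=O(R^2)$. By H\"older's inequality, $\E\iint|z-w|^p|T|^2=O(R^{3/2})$ for $p=2,4$. For the configuration $\Lambda\cap B$ we conclude that
\begin{equation}\label{conv}
\frac{\E I_p}{A(B)}\to\bar I_p\quad(p=2,4),\qquad\frac{\E\Tr JQ_B}{A(B)}\to\bar\gamma,
\end{equation}
locally uniformly in $(f,\eps)$. Equations (\ref{sumrule}) and (\ref{cross}) now give $M_2=1$.

For the fourth moment put $\varphi_B(b)=\E\Phi(b)/A(B)$. We may differentiate twice under the average, because the derivatives of $\Phi$ are bounded by a polynomial in the number of points. The points $\sqrt b\,z_l$ have density $f/b$ in a square of area $bA(B)$. So $\Phi(b)$ belongs to the model with parameters $(f/b,\eps/b)$, whose action is $S/b$. By (\ref{free}),
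\[
\varphi_B(b)\to\varphi(b)=-b\ln\Big(\frac\eps b\int_0^\infty e^{-S(t)/b}\,dt\Big).
\]
Apply Lemma \ref{L3} and (\ref{conv}) to the rescaled model. They show that $\varphi_B''$ converges uniformly on $1/2\le b\le2$, and its limit must then be $\varphi''$. At $b=1$ we obtain $\bar I_4=4\bar\gamma-4\varphi''(1)$. Direct differentiation gives $\varphi''(1)=1-\Var S$. Hence, by (\ref{cross}),
\[
M_4=2-4\varphi''(1)=4\Var S-2 .\qedhere
\]
\end{proof}

The field $b$ enters the zero-dimensional model as a temperature. Equation (\ref{main}) thus expresses the localization length through the specific heat of that model.

\section{The Landau energy}

In this section we prove Theorem \ref{T2}. The operator $\hat P1_y$ is Hilbert--Schmidt, its norm has finite second moment, and $\Pi_\eps=\Pi_\eps\hat P$. The strong convergence $\Pi_\eps\to\Pi_0$ therefore implies
\begin{equation}\label{HS}
\E\|(\Pi_\eps-\Pi_0)1_y\|_2^2\to0 .
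\end{equation}
For $f\ne1$ this extends Lemma \ref{L4} to $\eps=0$, which proves (\ref{decay}). The uniform decay also gives $M_p(f,\eps)\to M_p(f,0)$ for every $p\ge0$. In particular $M_2(f,0)=1$ and $\xi(f,\eps)\to\xi(f,0)$. We now distinguish the three cases.

\medskip\noindent
(i) $L<N$

The appendix constructs functions in $\F$ that equal 1 at a given scatterer and vanish at all others. Hence $V^*$ has dense range, and $UU^*=1$. The law of $K(0,0)$ was found in (\ref{beta}).

To evaluate $\xi$, substitute $s=\eps t$ and use (\ref{gas}). Dominated convergence gives
\[
\eps^{1-\beta f}\int_0^\infty e^{-\beta S(t)}\,dt\;\longrightarrow\;e^{-\beta fc_0}\,\beta^{\beta f-1}\,\Gamma(1-\beta f),
\]
uniformly for complex $\beta$ near 1, where $\Gamma$ now denotes the gamma function. The second logarithmic derivative of the left side at $\beta=1$ is $\Var S$. So
\[
\Var S\to1+f+f^2\sum_{n\ge1}(n-f)^{-2},
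\]
which proves (\ref{below}).

It remains to calculate (\ref{hall}). Since $M_2<\infty$, almost surely $zK(\cdot,w)$ is square integrable for all $w$ with rational coordinates. These functions vanish on $\Lambda$, so they are zero modes. In particular $Kzu_0=zu_0$. They also vanish at the origin, so that $(K(\cdot,w),\bar zu_0)=(zK(\cdot,w),u_0)=0$. Thus $K\bar zu_0=0$, and $\sigma_H=\E\|zu_0\|^2=M_2=1$.

\medskip\noindent
(ii) $L>N$

We saw in section 3 that $K=0$, and the entries of $\Pi_0$ follow from (\ref{Pi}). Now $(1+g^2)e^{-fg}$ is integrable. Dominated convergence lets us put $\eps=0$ in (\ref{main}), which gives (\ref{above}).

\medskip\noindent
(iii) $L=N$

Again $K=0$. By (\ref{M0}) and (\ref{HS}), the projection $UU^*$ has mean trace 1 per flux quantum. So has the identity on $\ell^2(\Lambda)$, and hence $\Pi_0=0\oplus1$. This kernel vanishes off the diagonal. By (\ref{HS}), bounded distances contribute nothing to $M_2(1,\eps)$ in the limit. This completes the proof of Theorem \ref{T2}.

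\section{The critical region}

\begin{proof}[Proof of (\ref{scaling})]
We prove the formula in the larger range $|\delta|\le1/4$, $\ell\ge1$. By Theorem \ref{T2} we may assume $\eps>0$. The variable $y=\ln t$ has a density proportional to $e^{-\delta y}\omega(y)$, where
\[
\omega(y)=\exp\big(-f[g(e^y)-y-c_0]-e^{y-\ell}\big).
\]
By (\ref{gas}), $\omega$ is bounded below on $[0,\ell]$, and
\[
|\omega(y)-1_{[0,\ell]}(y)|\le C\big(e^{-3|y|/4}+e^{-|y-\ell|}\big).
\]
Let $y_0\in\{0,\ell\}$ be an endpoint at which $e^{-\delta y}$ is largest, and put $r=\min(\ell,1/|\delta|)$. For $n=0,1,2$ consider the integrals $\int(y-y_0)^ne^{-\delta(y-y_0)}\omega(y)\,dy$. If $\omega$ is replaced by $1_{[0,\ell]}$, they change by $O(1+\ell^ne^{-|\delta|\ell})=O(r^n)$ and become of order $r^{n+1}$. Hence
\[
\Var y=\frac{\partial^2}{\partial\delta^2}\ln\int_0^\ell e^{-\delta y}dy+O(r)
=\frac1{\delta^2}-\frac{\ell^2}{4\sinh^2(\delta\ell/2)}+O(r),
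\]
and the main term is of order $r^2$. The difference $S-fy=O(1+\max(-y,0)+e^{y-\ell})$ has a bounded second moment. Since $|\delta|r\le1$, it follows that $\sqrt{\Var S}=\sqrt{\Var y}+O(1)$. Theorem \ref{T1} gives the claim.
\end{proof}

\begin{proof}[Proof of (\ref{typical})]
By strong convergence and Fatou's lemma we may again assume $\eps>0$. Put $\kappa=8k^3/d^2$. If $\kappa>|\delta|/4$ the bound is trivial for large $C$, so let $\kappa\le|\delta|/4$.

Define a projection $\Pi^b$ on $\X$ in the same way as $\Pi=\Pi_\eps$, but with the functions $u=Fe^{-b|z|^2/2}$. By scaling and Theorem \ref{T1}, its moments of order 0, 2 and 4 are $b$, $1$ and $M_4(f/b,\eps/b)/b$. For $b=1\pm\kappa$ the last one is $O(\delta^{-2})$, by (\ref{scaling}). Multiplication by
\[
\phi_a(z)=e^{\kappa(z\bar a-|z|^2/2-|a|^2/2)}
\]
maps $\ran\Pi^b$ into $\ran\Pi^{b+\kappa}$, and $\kappa\int|\phi_a(z)|^2dA(a)=1$. So the self-adjoint operators
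\[
T_-=\kappa\int\phi_a\Pi^{1-\kappa}\bar\phi_a\,dA(a),\qquad
T_+=\kappa\int\bar\phi_a\Pi^{1+\kappa}\phi_a\,dA(a)
\]
satisfy $\Pi T_-=T_-$ and $T_+\Pi=\Pi$. Their kernels obey $|T_\pm|^2=|\Pi^{1\pm\kappa}|^2e^{-\kappa|z-w|^2}$. For $D=T_+-T_-$ we find
\begin{equation}\label{D}
\Pi=T_-+D\Pi,\qquad D^2=T_+^2+T_-^2-2T_- .
\end{equation}
Now use $e^{-s}\le1-s+s^2/2$. The mean trace of $D^2$ per flux quantum is at most
\[
[(1+\kappa)-\kappa]+[(1-\kappa)-\kappa]-2(1-\kappa)+C\kappa^2/\delta^2=C\kappa^2/\delta^2 .
\]
By Markov's inequality, $\|1_{|z|\le2d}D\|\le1/e$ except with probability $Ck^6/(\delta d)^2$.

Suppose $h_1,h_2$ are unit vectors whose supports have distance at least $d/k$. Then
\[
|(h_1,T_\pm h_2)|\le\kappa\int\|\phi_ah_1\|\,\|\phi_ah_2\|\,dA(a)\le2e^{-\kappa d^2/8k^2}=2e^{-k}.
\]
This follows from the Cauchy--Schwarz inequality, since each $a$ has distance at least $d/2k$ from one of the supports. Let $h$ be a unit vector supported in $|z|\ge2d$, and let $a_j$ be the norm of $\Pi h$ on $|z|\le d+jd/k$. On the event just described, (\ref{D}) gives $a_j\le6e^{-k}+a_{j+1}/e$ for $j<k$. Since $a_k\le1$, we obtain $a_0\le11e^{-k}$.
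\end{proof}

\section{Discussion}

In the lowest Landau level the point $L=N$ is a true critical point, and its behaviour differs from the picture suggested by the billiard model. Correlations at the Landau energy decay exponentially on both sides. The two sides are distinguished by the Hall conductance, which the zero modes carry in full however few of them are left. The price is that their length (\ref{below}) grows like $(1-f)^{-1}$, much faster than their mean spacing $(1-f)^{-1/2}$. Equation (\ref{below}) does not involve the strengths, since the zero modes vanish at the scatterers.

The exponent $\nu=1$ equals the borderline value $2/d$ in dimension $d=2$ of the inequality of Chayes \emph{et al} (1986). The logarithmic relation between length and energy, and the scaling variable $(f-1)\ln(1/\eps)$, are of the kind known from infinite-randomness critical points in one dimension (Fisher 1995).

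Three limitations should be stated.

(i) All results on localization concern energies at or below the bottom of the band. The critical point studied here is not the generic plateau transition inside a Landau band, for which numerics give an exponent larger than 2.

(ii) The length $\xi$ is defined by moments. Estimate (\ref{typical}) gives stretched exponential decay on the scale $1/|f-1|$ for typical configurations. We have not proved that the best rate $c$ in (\ref{decay}) vanishes linearly in $|f-1|$.

(iii) Lemma \ref{L3} uses the holomorphic structure of the lowest level and the positivity of the potential. Lemma \ref{L1} uses the Poisson distribution. Higher Landau levels, attractive scatterers and correlated positions are not covered.

\appendix
\section{Exponential decay}

We prove Lemma \ref{L4} by a weighted estimate in the spirit of Combes and Thomas (1973). There is no spectral gap, so the weight is allowed to vary only where the configuration is locally good. In this appendix $|x-y|$ is the maximum norm on $\mathbb Z^2$, and $B_r(x)$ is the corresponding ball, identified with a union of unit squares. We write $n_x$ for one plus the number of scatterers in the square $x$.

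We treat three cases together. In each we define an injective operator $W$, and let $\mathcal R$ be the projection onto the closure of its range.

(a) $f<1$ and $0<\eps\le1$. Put $Wc=(Vc,-\sqrt\eps\,c)$ for finitely supported $c$. Then $\mathcal R=Q$.

(b) $f>1$ and $0<\eps\le1$. Put $Wc=((1-P)c,\sqrt\eps\,Pc,V^*Pc)$ for those $c\in L^2(dA)$ for which the last entry is in $\ell^2$. Then $\mathcal R=(1-P)\oplus\Pi_\eps$.

(c) $(f,\eps)$ lies in a compact set. Take $W$ as in (a), for $\Lambda$ or for $\Lambda\cap B$. Then $\mathcal R=Q$ or $Q_B$.

In all cases
\begin{equation}\label{block}
\|1_xW1_y\|\le Cn_xn_ye^{-|x-y|^2/4}.
\end{equation}
For an integer $r$, call $x$ \emph{$r$-good} if $n_y\le e^r$ on $B_{2r}(x)$, and if every $c$ supported in $B_{2r}(x)$ satisfies
\begin{equation}\label{good}
\|1_xc\|\le e^r\|1_{B_r(x)}Wc\|+e^{-10r}\|c\| .
\end{equation}
This event depends only on the scatterers in $B_{2r}(x)$.

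\medskip\noindent
\emph{Step 1: good sites are likely.} We show that, uniformly in each case,
\begin{equation}\label{pgood}
\Prob(x\text{ is not $r$-good})\le Ce^{-c_1r}
\end{equation}
for some $c_1>0$. We may take $r$ large. The condition on $n_y$ fails with probability $O(r^2e^{-r})$. In case (c), inequality (\ref{good}) holds as soon as $e^r\ge\eps^{-1/2}$. In the other cases we gain Gaussian decay by changing the magnetic field slightly. This device is familiar from sampling theory (Seip and Wallst\'en 1992).

In case (a) fix $b\in(f,1)$. For a scatterer $z_l$ let $K_l$ be the zero-mode projection of the configuration $\sqrt b\,((\Lambda\setminus\{z_l\})-z_l)$, which has density $f/b<1$. Put $\Xi_l=1/K_l(0,0)$. The function $u=\Xi_lK_l(\cdot,0)$ has $u(0)=1$ and $|u|\le\Xi_l^{1/2}$. A magnetic translate of $u(\sqrt b\,z)e^{-(1-b)|z|^2/2}$ is therefore a function $\psi_l\in\F$ with
\[
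\psi_l(z_j)=\delta_{jl},\qquad|\psi_l(z)|\le\Xi_l^{1/2}e^{-(1-b)|z-z_l|^2/2}.
\]
Since $(\psi_l,Vc)=\sqrt{\lambda_l}\,c_l$, there is a constant $c_2>0$ with
\[
\|1_xc\|\le\Xi\big(\|1_{B_r(x)}Vc\|+e^{-c_2r^2}\|Vc\|\big),\qquad\Xi=C\sum_{z_l\text{ in square }x}\Xi_l^{1/2}.
\]
By (\ref{beta}), $\Xi$ has a finite moment of some positive order. The condition on $n_y$ gives $\|Vc\|\le Cre^{r/2}\|c\|$. So (\ref{good}) holds if $\Xi\le e^r$, and (\ref{pgood}) follows.

In case (b) fix $b\in(1,f)$. Let $\Xi_z$ be the value of $G_0(0,0)$ for the configuration $\sqrt b\,(\Lambda-z)$, which has density $f/b>1$. For all $u=Fe^{-|\cdot|^2/2}\in\F$,
\[
|u(z)|^2\le\Xi_z\sum_l\lambda_l|u(z_l)|^2e^{-(b-1)|z_l-z|^2}.
\]
For $z=0$ this is the limit $\eta\to0$ of $|\tilde u(0)|^2\le G_\eta(0,0)(\|V^*\tilde u\|^2+\eta\|\tilde u\|^2)$, applied in the rescaled configuration to $\tilde u(w)=F(w/\sqrt b)e^{-|w|^2/2}$. By subharmonicity, $|u(z)|^s\le C_s\int_{|w-z|<1}|u|^s\,dA$ for every $s>0$. Hence
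\[
\|1_xu\|\le\Xi\Big(\sum_l\lambda_l|u(z_l)|^2e^{-c_2|z_l-x|^2}\Big)^{1/2},\qquad\Xi^s=C\int_{B_2(x)}\Xi_w^{s/2}\,dA(w).
\]
By (\ref{tail}), $\E\,\Xi^s<\infty$ for small $s$. Take $u=Pc$, so that $|u|\le\|c\|$, and use $\|1_xc\|\le\|1_x(1-P)c\|+\|1_xu\|$. Then (\ref{good}) holds provided that $1+\Xi\le e^r$ and
\[
\sum_{z_l\notin B_r(x)}e^{-c_2|z_l-x|^2}\le e^{-22r}.
\]
Markov's inequality gives (\ref{pgood}) again.

\medskip\noindent
\emph{Step 2: the bad regions are sparse.} Fix a large integer $r_0$. Call $B_{5r}(x)$ an \emph{obstacle} if $r\ge r_0$ and $x$ is not $r$-good. Call a site \emph{free} if it lies in no obstacle. Paths consist of steps of length one in the maximum norm. We claim that for suitable $\beta,M>0$,
\begin{equation}\label{perc}
\Prob(\text{some path from $x$ to $y$ has at most $j$ free sites})\le e^{Mj-\beta|x-y|}.
\end{equation}

Given such a path, cover its other sites by finitely many obstacles. By the Vitali lemma there are disjoint ones among these whose threefold enlargements still cover. From the enlargements and the free sites, extract a chain of distinct squares that leads from $x$ to $y$, with consecutive squares at distance at most one. Their side lengths $s_i$ equal 1 for a free site and $30r_i+1$ otherwise. They satisfy $\sum s_i\ge|x-y|$.

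For given side lengths there are at most $\prod9s_i^4$ chains. Disjoint obstacles occur independently. So the probability in (\ref{perc}) is at most
\[
e^{Mj-\beta|x-y|}\sum_{n\ge1}\Big(9e^{\beta-M}+9C\sum_{r\ge r_0}(30r+1)^4e^{\beta(30r+1)-c_1r}\Big)^n .
\]
With $\beta=c_1/60$ and with $M$ and $r_0$ large, the bracket is at most $1/2$. This proves (\ref{perc}). In particular free sites exist almost surely.

Let $T(x,y)$ be the least cost of a path from $x$ to $y$, where a step costs 1 if one of its ends is free, and 0 otherwise. A path of cost $T$ has at most $T+1$ free sites. So for every $\theta>0$, (\ref{perc}) implies
\begin{equation}\label{Tbound}
\E e^{-\theta T(x,y)}\le Ce^{-c_3|x-y|}
\end{equation}
with some $c_3>0$.

\medskip\noindent
\emph{Step 3: the weighted estimate.} Let $d(x)$ be the distance from $x$ to the free sites. Let $r_x$ be the least $r\ge r_0$ for which $x$ is $r$-good. If $r_x>r_0$, then $d(x)\ge5(r_x-1)$. Thus in all cases
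\begin{equation}\label{rx}
r_x\le r_0+d(x)/5,\qquad n_x\le e^{r_0+d(x)/5}.
\end{equation}
For $c$ in the domain of $W$ put $a_x=n_x\|1_xc\|$. Apply (\ref{good}) with $r=r_x$ to the part of $c$ in $B_{2r}(x)$, and estimate the effect of the remaining part by (\ref{block}). For large $r_0$ this gives
\begin{align}
a_x&\le e^{2r}\|1_{B_r(x)}Wc\|+Cr^2e^{3r}\sum_{|y-x|>2r}e^{-|x-y|^2/16}a_y+e^{-9r}\sum_{|y-x|\le2r}a_y\nonumber\\
&\le\sum_ye^{-3|x-y|}\big(e^{5r_x}\|1_yWc\|+e^{-r_0}a_y\big).\label{local}
\end{align}

Fix sites $x_0,y_0$ and $0<\theta\le1$, and define the bounded weight
\[
\chi_x=\exp\big(\theta\min[T(x_0,x),T(x_0,y_0)]\big).
\]
Multiply (\ref{local}) by $\chi_xe^{-d(x)}$, whose logarithm has Lipschitz constant 2, and take $\ell^2$ norms. The left side is finite by (\ref{rx}). For large $r_0$, Young's inequality lets us absorb the last term. We obtain
\begin{equation}\label{inverse}
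\|\chi e^{-d}a\|_{\ell^2}\le Ce^{5r_0}\|\chi Wc\| .
\end{equation}
From now on $r_0$ is fixed.

If $\chi_x\ne\chi_y$, a shortest path from $x$ to $y$ contains a free site, so $d(x),d(y)\le|x-y|$. Moreover $|\chi_x^2-\chi_y^2|\le2\theta|x-y|e^{|x-y|}\chi_x\chi_y$. With (\ref{block}) and (\ref{rx}) this yields
\[
\|1_x\chi^{-1}[\chi^2,W]1_yc\|\le C\theta\,e^{-|x-y|}\,\chi_ye^{-d(y)}a_y .
\]
By (\ref{inverse}) we can therefore choose a non-random $\theta>0$ such that
\begin{equation}\label{comm}
\|\chi^{-1}(\chi^2Wc-W\chi^2c)\|\le\tfrac12\|\chi Wc\| .
\end{equation}
In case (b) this also shows that $\chi^2c$ lies in the domain of $W$.

Since $\chi$ and $\chi^{-1}$ are bounded, (\ref{comm}) passes to the closure. That is, for each $v\in\ran\mathcal R$ there is $v'\in\ran\mathcal R$ with $\|\chi^{-1}(\chi^2v-v')\|\le\frac12\|\chi v\|$. For $v=\mathcal Rh$ we get
\[
\|\chi v\|^2=(v',h)+(\chi^2v-v',v)\le\tfrac32\|\chi v\|\,\|\chi h\|+\tfrac12\|\chi v\|^2 .
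\]
Hence $\|\chi\mathcal R\chi^{-1}\|\le3$, and so
\[
\|1_{y_0}\mathcal R1_{x_0}\|\le3e^{-\theta T(x_0,y_0)} .
\]
By (\ref{Tbound}), the mean square of this operator norm decays exponentially. The same holds for $\Pi_\eps=\hat P-Q$ in case (a), because the kernel of $\hat P$ has Gaussian decay.

Finally, let $\mathcal R'$ be any of $\Pi_\eps$, $Q$ and $Q_B$. Since $\mathcal R'\le\hat P$, the trace norm of $1_x\mathcal R'1_y$ is at most $\|1_x\hat P\|_2\|\hat P1_y\|_2\le\sqrt{n_xn_y}$. Therefore
\[
\|1_x\mathcal R'1_y\|_2^2\le\sqrt{n_xn_y}\,\|1_x\mathcal R'1_y\| ,
\]
and the Cauchy--Schwarz inequality completes the proof of Lemma \ref{L4}. \hfill$\square$

\section*{References}

\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt\parsep=0pt}
\item Bellissard J, van Elst A and Schulz-Baldes H 1994 {\it J. Math. Phys.} {\bf 35} 5373
\item Br\'ezin E, Gross D J and Itzykson C 1984 {\it Nucl. Phys.} B {\bf 235} 24
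\item Chayes J T, Chayes L, Fisher D S and Spencer T 1986 {\it Phys. Rev. Lett.} {\bf 57} 2999
\item Chistyakov G, Lyubarskii Yu and Pastur L 2001 {\it J. Math. Phys.} {\bf 42} 3754
\item Combes J M and Thomas L 1973 {\it Commun. Math. Phys.} {\bf 34} 251
\item Dorlas T C, Macris N and Pul\'e J V 1999 {\it Commun. Math. Phys.} {\bf 204} 367
\item Erd\H{o}s L 1998 {\it Probab. Theory Relat. Fields} {\bf 112} 321
\item Fisher D S 1995 {\it Phys. Rev.} B {\bf 51} 6411
\item Germinet F, Klein A and Schenker J H 2007 {\it Ann. Math.} {\bf 166} 215
\item Gruzberg I A, Ludwig A W W and Read N 1999 {\it Phys. Rev. Lett.} {\bf 82} 4524
\item Huckestein B 1995 {\it Rev. Mod. Phys.} {\bf 67} 357
\item Kerov S 1998 {\it Amer. Math. Soc. Transl.} (2) {\bf 181} 35
\item Klein A and Perez J F 1985 {\it Nucl. Phys.} B {\bf 251} 199
\item Last G and Penrose M 2017 {\it Lectures on the Poisson Process} (Cambridge: Cambridge University Press)
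\item Martin Ph A 1988 {\it Rev. Mod. Phys.} {\bf 60} 1075
\item Pul\'e J V and Scrowston M 1997 {\it J. Math. Phys.} {\bf 38} 6304
\item Seip K and Wallst\'en R 1992 {\it J. Reine Angew. Math.} {\bf 429} 107
\item Simon B 1978 {\it J. Funct. Anal.} {\bf 28} 377
\item Stanley R P 1999 {\it Enumerative Combinatorics} vol 2 (Cambridge: Cambridge University Press)
\item St\"ockmann H-J 2002 {\it J. Phys. A: Math. Gen.} {\bf 35} 5165
\item Wegner F 1983 {\it Z. Phys.} B {\bf 51} 279
\end{list}

\end{document}
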